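# Optimal alphabets for discrete perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete perceptrons are usually studied with a prescribed set of weight values, such as ±1, 0/1, or equally spaced levels. We ask which set of $K$ values stores the most random patterns. For Gaussian patterns and every margin $\kappa\ge0$, we prove that the best $K$-letter alphabet loses a fraction $(c_\kappa+o(1))K^{-2/(1+\rho)}$ of the spherical storage capacity as $K\to\infty$. Here $\rho\in(0,1]$ is the number of support vectors per weight, and $c_\kappa$ is explicit. No set of $K^n$ weight vectors does better to this order. Thus, in contrast with classical quantization, choosing the weights from a scalar alphabet costs asymptotically nothing. Every asymptotically optimal alphabet has Gaussian spacing. For $\kappa>0$ we also find the exact price of other smooth spacings, which is given by a relative entropy.

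**Index Terms: Discrete perceptrons; storage capacity; quantization.**

## 1 Introduction

A perceptron with $n$ real weights stores about $2n$ random patterns, and one with ±1 weights stores about $0.833n$. Gutfreund and Stein [13] used replica methods to examine several intermediate models, among them the *digital* perceptrons, whose weights take equally spaced values. Stojnic [21] proved upper bounds for the ±1 and 0/1 models. He also found the exact capacity of the box-constrained perceptron, the continuous limit of the digital ones.

Comparing these models suggests a design question. If a weight may take only $K$ values, which values should they be, and how much capacity is lost? One can also measure the best alphabet $A$ against a stronger competitor, in which $A^n$ is replaced by an arbitrary list of $K^n$ vectors.

For the quantization of a Gaussian vector in mean square, the corresponding answers are classical [12]. The best list has distortion $K^{-2}$, and the best alphabet is asymptotically worse by the factor $\sqrt3\pi/2$. The perceptron behaves differently in both respects. Its exponent depends on the margin and takes every value in $[1,2)$, and the best alphabet matches the best list, including the constant. At zero margin the optimal capacity is

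$$2-\frac{4\sqrt\pi\,e^{-1-\gamma_E/2}+o(1)}{K}=2-\frac{1.954\ldots+o(1)}{K},$$

where $\gamma_E$ is Euler's constant. Digital alphabets lose more by an unbounded factor. The optimal alphabets consist essentially of Gaussian quantiles, the spacing used in practice by the NormalFloat format [7].

Section 2 sets up the problem, and Section 3 reviews earlier work and the results we use. Section 4 bounds the loss from below (Theorem 2). Section 5 estimates the probability that two given vectors are both solutions. Section 6 uses that estimate to prove the matching upper bound (Theorem 3). Section 7 concludes.

## 2 Alphabet design as a mathematical problem

Let $H$ be an $m\times n$ matrix of i.i.d. standard normals, with $m=\lfloor\alpha n\rfloor$, and fix $\kappa\ge0$. A *codebook* is a deterministic sequence of finite sets $\mathcal X_n\subset\mathbb R^n$. It stores the patterns if the system

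$$Hx\ge\kappa\|x\|\mathbf 1,\qquad x\in\mathcal X_n\setminus\{0\}\tag{1}$$

is feasible. An *alphabet* $A\subset\mathbb R$ gives the codebook $A^n$. The Euclidean norm in (1) prevents one from gaining margin by rescaling $A$. It plays no role when $\kappa=0$.

Let $g$ be a standard normal, with law $\gamma$, density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Put

$$f(\kappa)=E(g+\kappa)_+^2,\qquad \epsilon=1-\alpha f(\kappa).$$

The spherical capacity is $1/f(\kappa)$, so $\epsilon$ is the relative distance of $\alpha$ from it. We write w.h.p. for "with probability tending to one as $n\to\infty$". The *loss* of a codebook is measured by

$$\ell^-=\sup\{\epsilon:(1)\text{ is infeasible w.h.p.}\}\ \le\ \ell^+=\inf\{\epsilon:(1)\text{ is feasible w.h.p.}\}.$$

Let $Y=Y_\kappa$ have the law of $g+\kappa$ conditioned to be positive, and define

$$\rho=\rho_\kappa=\frac{\Phi(\kappa)}{f(\kappa)},\qquad c_\kappa=(1+\rho)\Big(\sqrt{2\pi}\,e^{E\log Y-1}\Big)^{\frac{2\rho}{1+\rho}},\qquad \epsilon_K=c_\kappa K^{-\frac2{1+\rho}}.\tag{2}$$

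Both $\rho_\kappa$ and $c_\kappa$ are smooth in $\kappa$. Since $f=(1+\kappa^2)\Phi+\kappa\phi$,

$$1-\rho=\kappa\rho\,EY.\tag{3}$$

Thus $\rho_0=1$ and $\rho_\kappa<1$ for $\kappa>0$. Also $\rho_\kappa\to0$ as $\kappa\to\infty$. From $E\log|g|=-(\gamma_E+\log2)/2$ we get $c_0=2\sqrt\pi e^{-1-\gamma_E/2}\approx0.97717$.

The limit $n\to\infty$ is always taken first. Constants $c,C>0$ and those in $O(\cdot)$ do not depend on $n$, $K$ or $\epsilon$. Shannon entropy is denoted by $\mathsf H$ and relative entropy by $D(\cdot\|\cdot)$.

## 3 Known results

### 3.1 Spherical perceptron

Let $\mathcal C=\{x:\|x\|=1,\ Hx\ge\kappa\mathbf 1\}$, and let $V$ be its normalized surface measure. The following was predicted by Gardner [10].

**Theorem 1** ([19]; [22, Chapter 8]). *Let $\kappa\ge0$. If $\epsilon<0$, then $\mathcal C$ is empty w.h.p. If $\epsilon>0$, then $\frac1n\log V$ converges in probability to*

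$$G=\min_{0\le q<1}\Big[\alpha E\log\bar\Phi\Big(\frac{\kappa+\sqrt q\,g}{\sqrt{1-q}}\Big)+\frac{q}{2(1-q)}+\frac12\log(1-q)\Big].$$

### 3.2 Discrete perceptrons

#### 3.2.1 Statistical mechanics

Krauth and Mézard [16] predicted the ±1 capacity from the vanishing of the entropy, and [13] applied this criterion to other alphabets. Baldassi et al. [5] evaluated it for the weights $\{0,\dots,L\}$ and tentatively fitted a gap of order $L^{-0.85}$ to the continuous capacity. Zhong et al. [23] related the capacity under a prescribed weight distribution to the Wasserstein distance of that distribution from a Gaussian. This distance also appears in Section 4.

#### 3.2.2 Rigorous results

Ding and Sun [8] and Huang [14] proved the two sides of the Krauth–Mézard prediction subject to numerical conditions. A computer-assisted verification of the conditions is presented in [20]. A formula for the ±1 free energy at positive temperature is given in [18]. Altschuler, Ascoli and Perkins [2] locate the threshold for nonzero integer weights under symmetric slab constraints, in a regime where the ordinary first moment is sharp. Each of these works concerns one given alphabet.

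The closest earlier argument bounds the ±1 capacity by a first moment conditioned on the spherical volume. It was outlined in [16] and proved by Altschuler and Tikhomirov [3], and we reuse it in Section 4.2. Our main contribution is that suitable product codebooks asymptotically attain this bound.

### 3.3 Tools

Besides Gaussian concentration, we use four standard facts.

* **Gordon's inequality** [11]. Let $u,v$ range over compact sets of unit vectors, let $\zeta$ be continuous, and let $\mathbf g,\mathbf h$ be independent standard normal vectors. Then
$$E\min_u\max_v\big(v^THu+\zeta(u,v)\big)\ge E\min_u\max_v\big(\mathbf g^Tv+\mathbf h^Tu+\zeta(u,v)\big).$$
* **Anderson's inequality** [4]. Shifting a centered Gaussian vector does not increase the expectation of a nonnegative, even, quasi-concave function.
* **Partial coloring** [17, Theorem 4, with $\delta\to0$]. Let $v_1,\dots,v_m\in\mathbb R^l$, $x_0\in[-1,1]^l$, and $me^{-b^2/16}\le l/16$. Then some $x\in[-1,1]^l$ has at least half of its coordinates in $\{\pm1\}$ and satisfies $|v_i^T(x-x_0)|\le b\|v_i\|$ for all $i$.
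* **Mills' ratio.** For $x>0$, the function $R=\phi/\bar\Phi$ satisfies $R<x+1/x$ and $2/\pi\le R'=R(R-x)\le1$ [1, 7.1.13].

We also write

$$\mu(x)=Ee^{-x|g|}=R(0)/R(x),\qquad x\ge0.$$

This function is decreasing and log-convex, and $x\mu(x)$ increases to $\sqrt{2/\pi}$.

## 4 Arbitrary discrete perceptrons

### 4.1 The volume near capacity

Write $\log\bar\Phi(z)=-z_+^2/2-1_{z>0}\log(\sqrt{2\pi}z)+r(z)$. The remainder $r$ is integrable on $\mathbb R$. For $v=1-q\le1/2$, the argument of $\bar\Phi$ in Theorem 1 has density $O(\sqrt v)$, so $r$ contributes $O(\sqrt v)$. Moreover,

$$E(\kappa+\sqrt q\,g)_+^2=f(\kappa)-v\Phi(\kappa)+O(v^2).$$

With $\rho'=\alpha\Phi(\kappa)=(1-\epsilon)\rho$, the bracket in Theorem 1 therefore equals

$$\frac\epsilon{2v}+\frac{1+\rho'}2\log v+\frac{\rho'-1}2-\rho'\Big(\frac12\log2\pi+E\log Y\Big)+O(\sqrt v).$$

For $v\ge1/2$ the bracket is bounded. Hence, for small $\epsilon$, its minimizer has $v=O(\epsilon)$. The explicit terms are minimized at $v=\epsilon/(1+\rho')$, which gives

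$$G=\frac{1+\rho}2\log\frac\epsilon{c_\kappa}+O(\sqrt\epsilon),\tag{4}$$

uniformly for bounded $\kappa\ge0$.

### 4.2 Lower-bounding the loss

By rotation invariance, a fixed unit vector $x$ satisfies

$$P\big(x\in\mathcal C,\ V\le e^{n(G+\eta)}\big)=E\big[V;\,V\le e^{n(G+\eta)}\big]\le e^{n(G+\eta)}$$

for every $\eta>0$. Theorem 1 and a union bound show that

$$\limsup_n\tfrac1n\log|\mathcal X_n|<-G\quad\Longrightarrow\quad(1)\text{ is infeasible w.h.p.}\tag{5}$$

Next, let $\mathcal B$ be the set of unit vectors $x$ for which the empirical law of the coordinates of $\sqrt n\,x$ is at Wasserstein distance $W_2\ge\sqrt{2\epsilon}$ from $\gamma$. The empirical law of $-\mathbf h$ tends to $\gamma$ in $W_2$. Expanding $\|\sqrt n\,x+\mathbf h\|^2$ thus gives $E\min_{\mathcal B}\mathbf h^Tx\ge-(1-\epsilon+o_n(1))\sqrt n$. As in [21], Gordon's inequality and concentration yield, w.h.p.,

$$\frac1{\sqrt n}\min_{x\in\mathcal B}\ \max_{\lambda\ge0,\,\|\lambda\|=1}\lambda^T(\kappa\mathbf 1-Hx)\ge\sqrt{1-\epsilon}-(1-\epsilon)-o_n(1)>0.$$

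So w.h.p. $\mathcal B$ contains no solution.

Apply (5) to the vectors of $A^n$ whose directions lie outside $\mathcal B$, counting them by their empirical laws. Unless $A^n$ is infeasible w.h.p., there is a law $\nu$ on $A$, with a rescaling $\tilde\nu$ of second moment one, such that

$$W_2(\tilde\nu,\gamma)^2\le2\epsilon,\qquad \mathsf H(\nu)\ge-G-\epsilon.\tag{6}$$

These estimates give the following theorem, in which $u_A$ is the uniform law on $A$.

**Theorem 2.** *Fix $\kappa\ge0$, and let $K\to\infty$.*

1. *Every codebook with $|\mathcal X_n|\le K^n$ has $\ell^-\ge(1-O(K^{-1/2}))\epsilon_K$.*
2. *If $K$-letter alphabets $A$ have $\ell^-\le(1+o_K(1))\epsilon_K$, then, after suitable rescaling, $u_A\to\gamma$ weakly.*
3. *Suppose that $|A|=K$ and that $u_A$ converges weakly to a density $p$ with $D=\inf_{s>0}D(N(0,s^2)\|p)<\infty$. Then $\ell^-\ge(1-o_K(1))e^{2D/(1+\rho)}\epsilon_K$.*
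4. *An alphabet contained in a $K$-term arithmetic progression has $\ell^-\ge c(\log K)^{1/(1+\rho)}\epsilon_K$.*

*Proof.* Part 1 follows from (4) and (5).

If $\epsilon=\theta\epsilon_K>\ell^-$ with $\theta$ bounded, then (4) and (6) give

$$D(\nu\|u_A)=\log K-\mathsf H(\nu)\le\tfrac{1+\rho}2\log\theta+o_K(1).$$

For part 2, take $\theta\to1$ and use Pinsker's inequality and $\tilde\nu\to\gamma$.

For part 3, pass to a subsequence on which the scale of $\nu$ tends to some $s\in[0,\infty]$. On $[-\infty,\infty]$, the law $\nu$ then converges to $N(0,s^2)$, or to an atomic law if $s\in\{0,\infty\}$. Lower semicontinuity of relative entropy excludes the atomic cases and gives $D\le\frac{1+\rho}2\log\theta$.

For part 4, suppose that $\ell^-<\epsilon\le K^{-1/2}$. By (6), the support of $\tilde\nu$ has diameter at least $c\sqrt{\log K}$. The rescaled progression therefore has step $h\ge c\sqrt{\log K}/K$. Now use (4), (6) and the maximum entropy bound $\mathsf H(\nu)\le\frac12\log\big(2\pi e(h^{-2}+\frac1{12})\big)$. ∎

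Informally, a budget of $\log_2K$ bits per weight costs at least $\epsilon_K$. An alphabet can reach this value only if its spacing is Gaussian.

## 5 Pairs of solutions

We will condition on the vector of maximal margin. Let $0<\epsilon<1$, and define $k>\kappa$ by $\alpha f(k)=1$.

### 5.1 The support vectors

Let $t$ be the distance from the origin to the convex hull of the rows of $H$. When positive, $t$ is the maximal margin, so $t\to k$ in probability by Theorem 1.

On $\{t>0\}$, almost surely the nearest point is $B^T\lambda$, where $B$ consists of a unique set $I$ of $d\le n$ rows, $\lambda>0$ and $\mathbf 1^T\lambda=1$. Put $W=BB^T-t^2\mathbf 1\mathbf 1^T$.

**Lemma 1.** *Conditionally on $I$:*

1. *$t$ is independent of $(\lambda,W)$ and has density proportional to $t^{n-d}e^{-dt^2/2}\bar\Phi(t)^{m-d}$.*
2. *$\lambda$ has the law of $y/\mathbf 1^Ty$, where $y\in\mathbb R_+^d$ has density proportional to $(\mathbf 1^Ty)^{n+1-d}e^{-\|y\|^2/2}$.*
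3. *Given $\lambda$, the matrix $W$ is standard Wishart on $\lambda^\perp$ with $n+1$ degrees of freedom.*

*Proof.* First take an unconditioned Gaussian $B$, and define $t,\lambda$ from the nearest point of the affine hull of its rows. Let $\mathbf e=\mathbf 1/\sqrt d$, and let the columns of $L$ be an orthonormal basis of $\mathbf e^\perp$. Put $B_2=L^TB$ and $S=B_2B_2^T$, and write $B^T\mathbf e=B_2^T\beta+v$ with $B_2v=0$. Then

$$\lambda=\frac{\mathbf e-L\beta}{\sqrt d},\qquad t=\frac{\|v\|}{\sqrt d},\qquad W=MSM^T,\qquad M=L+\mathbf e\beta^T.$$

The variable $\|v\|^2$ is $\chi^2_{n-d+1}$ and is independent of $(S,\beta)$. Given $S$, the vector $\beta$ is $N(0,S^{-1})$. So $(S,\beta)$ has density proportional to

$$(\det S)^{(n-d+1)/2}\exp\big(-\tfrac12\operatorname{tr}(SM^TM)\big),\qquad M^TM=\mathrm{Id}+\beta\beta^T.$$

As $M$ has range $\lambda^\perp$, this gives the Wishart law in part 3.

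It also shows that $\beta$ has density proportional to $(1+\|\beta\|^2)^{-(n+1)/2}$, that is, to $\|\lambda\|^{-n-1}$. Radial projection to the sphere has Jacobian proportional to $\|\lambda\|^d$. Hence $\hat\lambda=\lambda/\|\lambda\|$ has density proportional to $(\mathbf 1^T\hat\lambda)_+^{n+1-d}$.

Finally, $I$ is the set of support vectors exactly when $\lambda>0$ and the other rows have margin above $t$ in the direction $B^T\lambda$. Conditioning on this multiplies the density by $1_{\lambda>0}\bar\Phi(t)^{m-d}$. ∎

The log-density in part 1 has second derivative at most $-2m/\pi$. So $t$ concentrates at its conditional mode $t_d$, and $t_d\to k$ in probability. The mode equation

$$\frac{n-d}{t_d}-d\,t_d-(m-d)R(t_d)=0$$

then gives, in probability,

$$\frac dn\to\frac{1/k-\alpha R(k)}{1/k+k-R(k)}=\alpha\Phi(k)=\rho_k.$$

Now compare $y$ in part 2 with $d$ independent copies of $Y_k$. The likelihood ratio is proportional to $s^{n+1-d}e^{-ks}$, where $s=\mathbf 1^Ty$. It is maximal at $s=(n+1-d)/k$. By (3), this equals $(1+o_n(1))\,d\,EY_k$, the typical value under the product law. The ratio is therefore at most $e^{o(n)}$, and Cramér's theorem gives

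$$\frac1d\sum_i\psi(d\lambda_i)\to E\psi\Big(\frac{Y_k}{EY_k}\Big)\quad\text{for }\psi(x)=\log x\text{ and }\psi(x)=\log\mu(zx).\tag{7}$$

By monotonicity, the convergence is uniform over bounded $z\ge0$.

Let $\Delta$ be the likelihood ratio of $W$ with respect to the Wishart law on $\lambda^\perp$ with $n-1$ degrees of freedom. It is proportional to the determinant of $W$ on $\lambda^\perp$. Its mean under the true law is

$$\frac{n(n+1)}{(n-d+1)(n-d+2)}\le n^2.$$

Let $\mathcal E$ be the event that $\Delta\le n^3$ and that $t$, $d/n$, $\frac1n\log V$ and the averages in (7) are within $o_n(1)$ of their limits. If the tolerances decay slowly enough, $\mathcal E$ holds w.h.p. It is invariant under rotations $H\mapsto HO$.

### 5.2 Probabilistic analysis

For unit vectors $x,y$ at distance $\delta$, let $P(\delta)=P(\mathcal E,\ x\in\mathcal C,\ y\in\mathcal C)$. Then $P(0)=E[V;\mathcal E]=e^{nG+o(n)}$.

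Since $\kappa\ge0$, the set $\mathcal C$ contains the shorter arc between any two of its points. So $P(\delta)$ is nonincreasing. Its average over independent uniform $x,y$ is $E[V^2;\mathcal E]$. Restricting this average to $\|x-y\|\le\delta$ gives, uniformly for $\delta$ bounded away from zero,

$$P(\delta)\le e^{2nG+o(n)}(1-q_+^2)^{-n/2},\qquad q=1-\delta^2/2.\tag{8}$$

Short distances need a finer bound.

**Lemma 2.** *For small $\epsilon$, uniformly over $\delta\in(0,1]$ and $b\in[1,2]$,*

$$\frac1n\log P(\delta)\le G+b-1-\log b+\rho\,E\log\mu\Big(\frac{b(1+\rho)\delta Y}{2\epsilon}\Big)+O(\sqrt\epsilon)+o_n(1).$$

*The implied constant is uniform for bounded $\kappa\ge0$.*

*Proof.* Let $r=\delta/2$. By rotation invariance, we may take $x,y=\sqrt{1-r^2}\,u\pm rw$, where $(u,w)$ is a uniform orthonormal pair independent of $H$. If $x,y\in\mathcal C$, then, coordinatewise,

$$Bu\ge\kappa\mathbf 1+r|Bw|.\tag{9}$$

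Given $B$, the probability of (9) depends only on $BB^T$. Fix $(I,t,\lambda)$ compatible with $\mathcal E$. At the cost of a factor $n^3$, we may take $B=[t\mathbf 1,\Gamma]$, where $\Gamma$ has $n-1$ independent standard Gaussian columns in $\lambda^\perp$.

Put $\chi=\sqrt{1-w_1^2}$ and $u_1=\chi\omega$. Given $w$, the variable $\omega$ is a coordinate of a uniform point on $S^{n-2}$, so its density is at most $n(1-\omega^2)^{(n-4)/2}$. Also $Bw=tw_1\mathbf 1+\chi\mathbf g^\perp$, with $\mathbf g^\perp$ standard Gaussian in $\lambda^\perp$.

Given $u$, $w$ and $Bw$, the vector $Bu$ is Gaussian on the hyperplane $\{z:\lambda^Tz=t\chi\omega\}$, with variance $1-\omega^2$ in each direction. In this hyperplane, (9) defines a simplex of volume

$$\frac{\|\lambda\|\,(t\chi\omega-\kappa-r\lambda^T|Bw|)_+^{d-1}}{(d-1)!\prod_i\lambda_i}.$$

Bound the Gaussian density by its maximum, and average over $\mathbf g^\perp$. Anderson's inequality removes the shift $tw_1\mathbf 1$. After that, replacing $\chi$ and $\|\lambda\|$ by $1$ only increases the bound. With $\Xi=\lambda^T|\mathbf g^\perp|$ and $j=(n-d-3)/2$, the conditional probability is at most

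$$\frac{n^4}{(2\pi)^{(d-1)/2}(d-1)!\prod_i\lambda_i}\ E\max_{0\le\omega\le1}(1-\omega^2)^j(t\omega-\kappa-r\Xi)_+^{d-1}.\tag{10}$$

Let $J=j+d-1$. Since $1-\omega^2\le2(1-\omega)$, the maximum is at most

$$\Big(\frac{2j}{tJ}\Big)^j\Big(\frac{d-1}J\Big)^{d-1}(t-\kappa-r\Xi)_+^J.$$

Set $\tau=bJr/(t-\kappa)$. The inequality $z_+\le e^{bz-1}/b$ gives

$$(t-\kappa-r\Xi)_+^J\le(t-\kappa)^Je^{J(b-1-\log b)}e^{-\tau\Xi}.$$

Complete $\mathbf g^\perp$ to a standard normal vector $\mathbf g=\mathbf g^\perp+g\lambda/\|\lambda\|$. Then $\lambda^T|\mathbf g|\le\Xi+|g|$, so

$$Ee^{-\tau\Xi}\le\mu(\tau)^{-1}\prod_i\mu(\tau\lambda_i),\qquad \mu(\tau)^{-1}=e^{o(n)}.$$

Insert these bounds in (10), and use Stirling's formula, (7), and (3) at $k$. With $\epsilon'=2\rho_k(k-\kappa)EY_k$, the result is

$$\frac1n\log P(\delta)\le\frac{1+\rho_k}2\Big(\log\frac{\epsilon'}{c_k}+b-1-\log b\Big)+\rho_kE\log\mu\Big(\frac{b(1+\rho_k)rY_k}{\epsilon'}\Big)+o_n(1).$$

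Here $k-\kappa=O(\epsilon)$ and $\epsilon'=\alpha f'(k)(k-\kappa)=\epsilon(1+O(\epsilon))$. The variable $Y_k$ stochastically dominates $Y_\kappa$, and $\log\mu(x)$ is decreasing and 1-Lipschitz in $\log x$. So replacing $(k,\epsilon')$ by $(\kappa,\epsilon)$ costs $O(\epsilon\log(1/\epsilon))$. Now apply (4) and $\rho\le1$. ∎

## 6 Quantile perceptrons

Let $p$ be a smooth probability density that is bounded, has bounded derivatives of all orders, and satisfies $D:=D(\gamma\|p)<\infty$. If $\kappa>0$, set $a=\rho(1-\rho)/10$. If $\kappa=0$, set $a=1/10$ and require $p=\phi$. Define

$$N(x)=K\int_0^xp+K^{1-a}x,\qquad\Lambda=N^{-1}(\mathbb Z),\qquad A_{K,p}=\big(\Lambda\cap[-\log K,\log K]\big)\cup\{\pm1\}.$$

This alphabet has $(1+o_K(1))K$ letters, and at most $K+2K^{1-a}\log K+3$ of them. Its uniform law converges to $p$. The linear term in $N$ prevents large gaps in the tails.

Take $K$ large, and choose $\alpha$ so that $\epsilon=e^{2D/(1+\rho)}\epsilon_K$. We work at the slightly larger margin $\kappa'=\kappa+K^{-3}$. In this section, $\mathcal C$, $G$, $\mathcal E$ and $P(\delta)$ refer to $\kappa'$. The change of margin multiplies $\epsilon$ by $1+O(1/K)$, so (4) gives

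$$G=D-\log K+O(K^{-1/2}).\tag{11}$$

By the last step of its proof, Lemma 2 holds with the original $\rho,Y,\epsilon$ and with error $O(K^{-1/2})$.

### 6.1 A Gaussian law on the alphabet

For a smooth, rapidly decaying $\psi$ and any $l\ge1$,

$$\Big|\sum_{x\in\Lambda}\frac{\psi(x)}{N'(x)}-\int\psi\Big|\le C_lK^{-(1-a)l}\sum_{i=0}^lK^{a(l-i)}\|\psi^{(i)}\|_1.\tag{12}$$

Indeed, the Euler–Maclaurin formula bounds the left side by the $L^1$ norm of the $l$-th derivative of $(\psi/N')\circ N^{-1}$. The right side follows from $N'\ge K^{1-a}$ and $|(1/N')^{(i)}|\le C_iK^{ai}/N'$.

Let $\phi_s$ be the $N(0,s^2)$ density, and put $Q_s(z)=\sum_{x\in\Lambda}\phi_s(x-z)/N'(x)$. Taking $l\ge15/a$ in (12) gives

$$Q_s(z)=1+O(K^{-15})\qquad\text{for all }z\text{ and all }s\ge K^{2a-1}.\tag{13}$$

Let $\nu$ be the law on $\Lambda\cap[-\log K,\log K]$ proportional to $\phi/N'$. The omitted tails are smaller than any power of $K$. By (12), the normalizing constant and the second moment of $\nu$ are $1+O(K^{-15})$. The case $l=1$ gives

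$$\mathsf H(\nu)=\log K-D+E\log\Big(1+\frac{K^{-a}}{p(g)}\Big)+O(K^{-1/2})\ge-G+cK^{-a}.\tag{14}$$

Let $\mathcal X$ consist of all permutations of one vector in which each letter $x$ occurs $n\nu(x)+O(1)$ times. All its members have the same norm. Moreover, $|\mathcal X|=e^{n\mathsf H(\nu)+o(n)}$ and $\nu^{\otimes n}(\mathcal X)=e^{-o(n)}$.

For $x\in\mathcal X$, let $M(\delta)$ be the number of $y\in\mathcal X$ with $\|x-y\|=\delta\|x\|$. It does not depend on $x$, and it is nonzero for only polynomially many $\delta$. For fixed $q$ and $s$, the product $\prod_i\phi_s(y_i-qx_i)/\phi(y_i)$ has the same value at all these $y$. Markov's inequality under $\nu^{\otimes n}$ therefore gives

$$\frac{M(\delta)}{|\mathcal X|}\le s^n\exp\Big(\frac{\|y-qx\|^2}{2s^2}-\frac{\|x\|^2}2+O(K^{-15})n+o(n)\Big)\prod_iQ_s(qx_i).\tag{15}$$

We also need a cruder count. Put $\sigma=K\delta$. Points of $\Lambda$ are at least $c/K$ apart, so $M(\delta)$ is at most the number of $w\in\mathbb Z^n$ with $\|w\|^2\le C\sigma^2n$. That number is at most $(e^{C\tau\sigma^2}\sum_{j\in\mathbb Z}e^{-\tau j^2})^n$ for every $\tau>0$. The choices $\tau=\sigma^{-1/2}$ and $\tau=\sigma^{-2}$ give

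$$M(\delta)\le e^{C\sigma^{3/2}n}\quad(\sigma\le1),\qquad M(\delta)\le(C\sigma)^n\quad(\sigma\ge1).\tag{16}$$

### 6.2 Probabilistic analysis

Let $Z=1_{\mathcal E}\,\#\{x\in\mathcal X:x/\|x\|\in\mathcal C\}$. Then

$$EZ=|\mathcal X|e^{nG+o(n)},\qquad EZ^2=|\mathcal X|\sum_\delta M(\delta)P(\delta).$$

We will prove that, uniformly in $\delta$,

$$M(\delta)P(\delta)\le|\mathcal X|\exp\big(2nG+CK^{-15}n+o(n)\big).\tag{17}$$

By Cauchy–Schwarz, this implies, for large $n$,

$$P(Z>0)\ge e^{-CK^{-15}n}.\tag{18}$$

#### 6.2.1 Distant pairs and very close pairs

Suppose that $\sigma\ge2K^{2a}$, and let $q=1-\delta^2/2$. If $q\le0$, then (8) already gives (17). Otherwise take $s=\sqrt{1-q^2}\ge K^{2a-1}$ in (15). Since $\|y-qx\|^2=s^2\|x\|^2$, (13) gives

$$M(\delta)/|\mathcal X|\le s^ne^{CK^{-15}n+o(n)}.$$

The factor $s^n$ cancels the last factor in (8).

If $\sigma\le K^{-2a}$, then (16) and (14) give $M(\delta)\le e^{CK^{-3a}n}\le|\mathcal X|e^{nG}$. Now (17) follows from $P(\delta)\le P(0)$.

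#### 6.2.2 Intermediate pairs, $\kappa>0$

Let $K^{-2a}\le\sigma\le2K^{2a}$. Lemma 2, with $b=1$ and $\mu(x)\le1/x$, gives $P(\delta)\le e^{nG}(C\epsilon/\delta)^{\rho n}$. Here $\epsilon/\delta\le CK^{2a-(1-\rho)/(1+\rho)}$. By (16) and the choice of $a$,

$$M(\delta)P(\delta)\le e^{nG}\big(CK^{4a-\rho(1-\rho)/2}\big)^n\le e^{nG}.$$

Since $|\mathcal X|e^{nG}\ge1$, this proves (17).

#### 6.2.3 Intermediate pairs, $\kappa=0$

Now $\epsilon=c_0/K$ has the same order as the spacing of the letters, so the constants matter. Let

$$\vartheta(u)=\sum_{j\in\mathbb Z}e^{-\pi j^2/u^2},\qquad U(T)=E\log\vartheta\big(e^{g^2/2}/T\big).$$

The function $\vartheta$ is increasing. Poisson summation gives $\vartheta(u)=u\vartheta(1/u)$, so $\log\vartheta$ is 1-Lipschitz in $\log u$.

Let $K^{-2a}\le\sigma\le T\le2K^{2a}$ and $s=T/K$, and fix $x\in\Lambda$. Points farther than $K^{-1/2}$ from $x$ contribute less than any power of $K$ to $Q_s(x)$. Within that distance, $N'$ varies by a factor between $1-\eta$ and $1+\eta$, where $\eta=CK^{-2/5}$. There the $j$-th neighbor of $x$ is at distance at least $|j|/((1+\eta)N'(x))$. As $N'\ge K\phi$,

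$$Q_s(x)\le(1+C\eta)\,\vartheta\Big(\frac1{\sqrt{2\pi}\,s(1+\eta)N'(x)}\Big)\le(1+C\eta)\,\vartheta\big(e^{x^2/2}/T\big).$$

By (12) with $l=1$, the $\nu$-average of $\log\vartheta(e^{x^2/2}/T)$ is $U(T)+O(K^{-1/2})$. Combine (15) at $q=1$ with (11) and Lemma 2 to get

$$\frac1n\log\frac{M(\delta)P(\delta)}{|\mathcal X|e^{2nG}}\le F_1(\sigma,T)+F_2(\sigma,b)+O(K^{-2/5})+o_n(1),$$

where

$$F_1=\frac{\sigma^2}{2T^2}+\log T-\frac12+U(T),\qquad F_2=b-1-\log b+E\log\mu\Big(\frac{b\sigma|g|}{c_0}\Big).$$

The next lemma makes $F_1+F_2\le-cK^{-1/5}$ throughout our range. This absorbs the error term and completes the proof of (17).

**Lemma 3.** *For every $\sigma>0$ there are $T\in[\sigma,\max(2,\sigma)]$ and $b\in[1,2]$ with $F_1+F_2\le-0.004\min(\sigma,1/\sigma)$.*

*Proof.* *Bounds for $F_1$.* Comparing power series shows that $\log\vartheta(u)\le2e^{-\pi/u^2}$ when $u^2\le\pi$. Since $e^{g^2}\ge1+g^2$, for $\tau=\pi/T^2\ge1$ we have

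$$F_1=\frac{\tau\sigma^2}{2\pi}+E\log\vartheta(Te^{-g^2/2})\le\frac{\tau\sigma^2}{2\pi}+\frac{2e^{-\tau}}{\sqrt{1+2\tau}}.\tag{19}$$

For $T=e^{h^2/2}$ with $h\ge1$, put $l=(x^2-h^2)/2$. Then

$$TU(T)=\sqrt{\tfrac2\pi}\int_0^\infty e^{-l}\log\vartheta(e^l)\,dx,\qquad\log\vartheta(e^l)\le l_++2e^{-\pi-2\pi|l|}.$$

The term $l_+$ contributes $\int_0^\infty le^{-l}(h^2+2l)^{-1/2}dl$ to the integral. This is at most its value at $h=1$, which is $1/2$. We have $|l|\ge(h-x)/2$ for $x<h$, and $l\ge x-h$ for $x>h$. So the other term contributes at most $2e^{-\pi}\big(\frac2{2\pi-1}+\frac1{2\pi+1}\big)<0.045$. Hence

$$U(T)\le0.435/T\qquad(T\ge\sqrt e).\tag{20}$$

*Bounds for $F_2$.* The inequalities $R'\le1$ and $R(R-x)\ge2/\pi$ give

$$\frac1{1+\sqrt{\pi/2}\,x}\le\mu(x)\le e^{-\operatorname{arsinh}(\sqrt{\pi/8}\,x)}\le\Big(1+\frac{\pi x^2}2\Big)^{-1/2}.$$

Now $\frac d{dw}E\operatorname{arsinh}(w|g|)=\mu(1/w)/w\ge1/(w+\sqrt{\pi/2})$. Integrating shows that $E\log\mu(z|g|)\le-\log(1+z/2)$. Therefore

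$$F_2\le b-1-\log b-\log(1+0.51\,b\sigma).\tag{21}$$

Similarly, $\frac d{dw}\frac12E\log(w^2+g^2)=\sqrt{\pi/2}\,\mu(w)\ge\sqrt{\pi/2}-w$. Integrating up to $w=\sqrt{2/\pi}/z$ gives

$$E\log\mu(z|g|)\le\log\frac{\sqrt{2/\pi}}z-E\log|g|-\frac1z+\frac1{\pi z^2}.$$

Take $z=2\sigma/c_0$. The constant terms in $F_2(\sigma,2)$ cancel by (2), leaving

$$F_2(\sigma,2)\le-\log\sigma-\frac{0.4885}\sigma+\frac{0.076}{\sigma^2}.\tag{22}$$

*The range $\sigma\le5/4$.* Take $b=1+0.4\sigma$. By (21),

$$-F_2\ge\log(1+0.51\sigma+0.204\sigma^2)+\log(1+0.4\sigma)-0.4\sigma.$$

The right side is concave, since its second derivative is at most $(0.148-0.16)/(1+0.4\sigma)^2$. It vanishes at $0$ and exceeds $0.575$ at $5/4$. Thus $F_2\le-0.46\sigma$. From (19) and (20) we obtain the following bounds.

| Range of $\sigma$ | Choice of $T$ | Upper bound on $F_1$ |
|---|---|---|
| $(0,1/2]$ | $\sqrt{\pi\sigma}$ | $0.402\,\sigma$ |
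| $[1/2,1]$ | $\sqrt{\pi/2}$ | $\sigma^2/\pi+0.122$ |
| $[1,5/4]$ | $\sqrt e$ | $\sigma^2/(2e)+0.264$ |

Each bound is convex and is at most $0.45\sigma$ at the ends of its range. Hence $F_1+F_2\le-0.01\sigma$.

*The range $\sigma\ge\sqrt e$.* Take $T=\sigma$ and $b=2$. By (20) and (22),

$$\sigma(F_1+F_2)\le0.435-0.4885+0.076/\sqrt e<-0.007.$$

*The range $5/4\le\sigma\le\sqrt e$.* Take $T=\sqrt e$ and $b=2$. Then $F_1+F_2$ is convex in $\sigma$, because $\mu$ is log-convex. By (20) and (22), it is below $-0.013$ at $5/4$ and below $-0.004$ at $\sqrt e$. ∎

### 6.3 From small probability to feasibility

We amplify (18) by concentration, a device due to Frieze [9]. The function

$$\xi=\min_{x\in\mathcal X}\big\|(\kappa'\mathbf 1-Hx/\|x\|)_+\big\|$$

is 1-Lipschitz in $H$ and vanishes when $Z>0$. Gaussian concentration gives $P(\xi=0)\le e^{-(E\xi)^2/2}$. So (18) bounds $E\xi$, and w.h.p.

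$$\xi\le CK^{-15/2}\sqrt n.\tag{23}$$

We remove the remaining violations with a small block of fresh coordinates, in the spirit of [15, 8]. Rounding by partial coloring was used for random polytopes in [6].

**Lemma 4.** *Let $H'$ be an $m\times n'$ standard Gaussian matrix, with $m/n'\to\tau\in[2,\infty)$. W.h.p., for every $r$ with $\|r\|\le n'/2$ there is $x'\in\{\pm1\}^{n'}$ such that $\|H'x'-r\|_\infty\le C\sqrt{n'}\log\tau$. The constant $C$ is absolute.*

*Proof.* Choose $b=C\log\tau$ with $\tau E(|g|-b)_+^2\le1/100$. Gordon's inequality gives

$$E\min_{\|\lambda\|=1}\Big(\frac{\|H'^T\lambda\|_1}{\sqrt{n'}}+b\|\lambda\|_1\Big)\ge\sqrt{\frac{2n'}\pi}-E\|(|\mathbf g|-b\mathbf 1)_+\|\ge0.6\sqrt{n'}.$$

So w.h.p. the support function of the convex set $H'[-1,1]^{n'}+b\sqrt{n'}[-1,1]^m$ is at least $n'/2$ on unit vectors. Every admissible $r$ is then within $b\sqrt{n'}$, in the maximum norm, of some $H'x_0$ with $x_0\in[-1,1]^{n'}$.

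By a $\chi^2$ tail bound and a union bound, w.h.p. every restriction of a row to $l\ge1$ columns has squared norm at most $Cl\log(en'/l)$. Starting from $x_0$, apply partial coloring repeatedly to the coordinates not yet in $\{\pm1\}$. A round with $l$ such coordinates changes each entry of $H'x$ by at most $C\sqrt l\log(16m/l)$, and it reduces $l$ by at least half. These changes sum to at most $C\sqrt{n'}\log\tau$. ∎

Split the total dimension as $n+n'$, with $n'/n\to K^{-7}$, and split the pattern matrix as $[H,H']$. Let $x$ attain $\xi$, and put $r=(\kappa'\|x\|\mathbf 1-Hx)_+$. By (23), $\|r\|\le CK^{-15/2}n\le n'/2$. Lemma 4 supplies $x'$ with

$$Hx+H'x'\ge\big(\kappa'\|x\|-C\sqrt{n'}\log K\big)\mathbf 1\ge\kappa\big(\|x\|+\sqrt{n'}\big)\mathbf 1.$$

The last step holds because $\kappa'-\kappa=K^{-3}$ dominates $K^{-7/2}\log K$. So $(x,x')$ solves (1) over $A_{K,p}$, at density $\alpha/(1+K^{-7})$. We have proved that

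$$\ell^+(A_{K,p})\le e^{2D/(1+\rho)}\epsilon_K+K^{-7}.\tag{24}$$

Together with Section 4, this yields our main result.

**Theorem 3.** *Fix $\kappa\ge0$. Let $\rho$ and $c_\kappa$ be as in (2), and let $a>0$ be as at the start of this section. The following statements hold as $K\to\infty$, for both $\ell=\ell^-$ and $\ell=\ell^+$.*

1. *The best alphabet satisfies*
$$\inf_{|A|\le K}\ell(A)=c_\kappa K^{-2/(1+\rho)}\big(1+O(K^{-a}\log K)\big).$$
*The same formula holds for the infimum over all codebooks with $|\mathcal X_n|\le K^n$.*
2. *Some alphabet with $K+O(K^{1-a}\log K)$ letters has smaller loss than every codebook with $|\mathcal X_n|\le K^n$.*
3. *Let $\kappa>0$, and let $p$ be as above, scaled so that $D(N(0,s^2)\|p)$ is minimized at $s=1$. Then*
$$\ell(A_{K,p})=(c_\kappa+o_K(1))\Big(\frac{e^{D(\gamma\|p)}}K\Big)^{2/(1+\rho)}.$$

*Proof.* The lower bounds are parts 1 and 3 of Theorem 2. The upper bounds all come from (24). For part 1, use $A_{K',\phi}$ with $K'=\lfloor K-3K^{1-a}\log K\rfloor$. For part 2, use $A_{K',\phi}$ with $K'=\lceil K+C\sqrt K\rceil$. For part 3, use $A_{K,p}$ itself. ∎

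Informally, Gaussian quantiles need only a vanishing fraction of an extra bit per weight to outperform every other way of encoding the weight vector.

## 7 Conclusion

We found the capacity of the best $K$-level perceptron to first order at every nonnegative margin, and showed that the optimal spacing is necessarily Gaussian. The loss has order $K^{-1}$ at $\kappa=0$ and about $K^{-1.39}$ at $\kappa=1$. As $\kappa\to\infty$, the exponent tends to $2$ and $c_\kappa\to1$, which are the values for Gaussian vector quantization.

The absence of a scalar penalty has an intuitive explanation. Near capacity, the solution set has width about $\epsilon$ across the active constraints, but it extends about $\sqrt\epsilon$ in other directions. The second scale is much larger than the spacing $1/K$. The set therefore averages over the product structure of $A^n$, and only its volume matters.

Our proof concerns Gaussian patterns and gives no efficient algorithm for finding the weights. It does not identify the best alphabet for a fixed small $K$. At zero margin, for non-Gaussian spacings, it establishes the relative entropy formula only as a lower bound on the loss.
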